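# When Local Optimization Demixes Covariability Classes: Spectral Thresholds for the SliceTCA Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

SliceTCA separates the variability in a neuron × time × trial tensor into three classes by minimizing a non-convex loss, so its conclusions depend on which minimum is found. We show that the singular values of the slices determine when local optimization is guaranteed to work, for the unconstrained least-squares loss on a fully observed tensor. We first prove that gradient flow converges for every dataset. For noiseless data with two classes, fitted with the true numbers of components, there are no spurious local minima if every combination of slices (with the other class's loadings projected out) has stable rank above the total number of components. This threshold is exact. For overparameterized fits of two or three classes, we give a spectral criterion that is sufficient and, up to absolute constants, necessary in the worst case. In particular, when squared singular values follow a long enough power law $j^{-\alpha}$ with $\alpha>1$, the worst case requires order $r^\alpha$ fitted components for $r$ true ones. Under the sufficient condition, every local minimum for noisy data has error controlled by the noise alone. Below the thresholds, we construct stable local minima whose loadings are orthogonal to the true ones in every class.

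## 1 Introduction

Variability in neural recordings can be shared across neurons, across time, or across trials. Pellegrino et al. [2023] introduced sliceTCA to separate these three classes, by fitting a tensor of low slice rank [Tao and Sawin, 2016]. They used the class of each fitted component to draw conclusions about motor preparation and about differences between brain regions. To support this interpretation, they studied when the decomposition is unique. Karam [2023] proved uniqueness of the loading spaces whenever all nontrivial combinations of slices have sufficiently high rank.

However, a unique decomposition is useful only if the optimizer finds it. SliceTCA is fitted by gradient methods, with random masking and ten restarts as safeguards against local minima. For PCA no safeguard is needed, because every local minimum is global [Baldi and Hornik, 1989]. No such statement can be expected for all tensors, since computing the slice rank is NP-hard [Bläser et al., 2019]. To our knowledge, no condition has been known under which a local minimum of the sliceTCA loss assigns variability to the correct classes.

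Here we give such conditions, together with matching counterexamples. Uniqueness depends on the rank of the slices, whereas optimization depends on how their variance is spread over singular values. A slice whose variance sits in a few directions can be imitated by components of another class, and two or three classes can then lock each other into the wrong roles. A heavy spectral tail prevents this.

We first show that gradient flow always converges, and characterize its typical limits. We then find the exact threshold for two classes, and prove a guarantee for three classes that tolerates arbitrary noise. Next, we determine, up to constants, how many extra components are needed to remove spurious minima for a given slice spectrum. Finally, for noiseless cubic tensors with Gaussian slices, we show that spurious minima are absent almost up to the point where the decomposition ceases to be unique.

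## 2 Results

### 2.1 Overview of the setting

Let $X\in\mathbb R^{N_1\times N_2\times N_3}$, with axes for neurons, time and trials. We write $X_{(i)}$ for the unfolding along axis $i$ and $\|\cdot\|$ for the Frobenius norm. A model of type $(R_1,R_2,R_3)$, with $R_i\le N_i$, is
$$\hat X=\hat X^{(1)}+\hat X^{(2)}+\hat X^{(3)},\qquad \hat X^{(i)}_{(i)}=U_iA_i .$$
The $R_i$ columns of $U_i$ are the loading vectors of class $i$, and the rows of $A_i$ are its vectorized slices. The loss is $\mathcal L(\theta)=\|X-\hat X\|^2$, where $\theta=(U_i,A_i)_{i\le 3}$.

Let $P_i$ project onto an $R_i$-dimensional loading space along axis $i$. Put $Q_i=I-P_i$ and $Q=Q_1Q_2Q_3$. The best fit with these spaces is $X-QX$, and its loss is
$$f(Q)=\|QX\|^2 .$$
Minimizing $f$ over one $Q_i$ is a PCA problem. We call the resulting decrease the *gain* $\gamma_i(Q)$, and call $Q$ *block-optimal* if all three gains vanish. *Alternating PCA* is the algorithm that repeatedly makes the update with the largest gain.

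We write $X=S+E$. The signal $S=S^{(1)}+S^{(2)}+S^{(3)}$ has $r_i\le R_i$ components in class $i$, with loading space $\mathcal U_i$. Put $|r|=\sum r_i\geq1$ and $|R|=\sum R_i$. A *slice combination* is a linear combination of the slices of one class. Our conditions on slices need to hold for only one decomposition of $S$.

For a matrix $B$ with singular values $\sigma_1\ge\sigma_2\ge\cdots$, the *stable rank* is $\|B\|^2/\sigma_1^2$. Its *tail* is
$$\tau_x(B)=\sum_{j>x}\sigma_j^2\qquad(x\ge0).$$
For a sequence $a$ we likewise write $\tau_x(a)=\sum_{j>x}a_j$.

A critical point of $\mathcal L$ is *second-order* if its Hessian is positive semidefinite. Every local minimum is of this kind. Two further terms describe noiseless data, $X=S$.

- The fit is **benign** if every second-order critical point has zero loss.
- A **trap** is a local minimum of $f$ that has positive loss, a positive definite Hessian, and each fitted loading space orthogonal to the true loading space of its class.

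A trap yields a spurious local minimum of $\mathcal L$. This minimum survives small perturbations of the data, and it holds gradient flow for an open set of starting points (Lemma 7).

### 2.2 Gradient flow converges for every dataset

Convergence is not automatic. In the CP decomposition, components can diverge while cancelling each other [de Silva and Lim, 2008]. SliceTCA also permits arbitrarily large cancellations, through the invariance between slice types identified by Pellegrino et al. [2023]. Gradient flow nevertheless remains bounded.

**Theorem 1.** *For every $X$ and every model type, the following hold.*

*(a) Every trajectory of $\dot\theta=-\nabla\mathcal L(\theta)$ converges to a critical point. For Lebesgue-almost every starting point, the limit is second-order.*

*(b) At every second-order critical point, $\hat X=X-QX$ for a block-optimal $Q$ whose loading spaces contain the fitted loading vectors.*

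Whenever the fit is benign, gradient flow therefore reaches zero loss from almost every start.

### 2.3 Two classes have an exact threshold

Suppose that only classes 1 and 2 are present and fitted. Let $\Pi_i^*$ project onto $\mathcal U_i$ along axis $i$. The *pure slices* of class 1 are its slices with $\mathcal U_2$ projected out, that is, the slices of $(I-\Pi_2^*)S$. Those of class 2 are defined symmetrically. Pure slices are unaffected by the invariance between slice types. Write $x_+=\max(x,0)$.

**Theorem 2.** *Let $X=S$, with $r_1,r_2\ge1$ and $r_3=R_3=0$. Suppose that every nonzero combination of pure slices of class $i$ has stable rank at least $s_i$.*

*(a) The fit is benign if*
$$(s_1-R_2)_+\,(s_2-R_1)_+>r_1r_2. \tag{1}$$
*If also the pure slices of each class are linearly independent, then at every second-order critical point the fitted loading spaces contain the true ones.*

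*(b) If the left side of (1) is smaller than $r_1r_2$, then in large enough dimensions some such signal has a trap. Its nonzero slice combinations can all be given arbitrarily high rank.*

When $R_i=r_i$ and $s_1=s_2=s$, condition (1) becomes
$$s>r_1+r_2 .$$
There is no assumption on the relative strengths of the components. Part (b) shows that traps can occur even when the decomposition is unique by Karam's criterion.

### 2.4 Heavy spectral tails control every local minimum under noise

For three classes we use the following condition. There are integers $m\ge0$ and $q\ge1$ such that
$$R_i\ge r_i+m(|r|-r_i)+q-1\quad\text{whenever }r_i>0, \tag{2}$$
and every slice combination $B$ satisfies
$$\frac1q\sum_{j=m+1}^{m+q}\sigma_j^2(B)\le\frac{\tau_L(B)}{16|r|},\qquad L=|R|+|r|. \tag{3}$$
The leading $m$ singular values are unrestricted. If $R_i=r_i$ for all $i$, then stable rank at least $18|r|$ is enough: take $m=0$ and $q=1$, and use $\tau_L\ge\|B\|^2-L\sigma_1^2$.

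**Theorem 3.** *Assume (2) and (3). Let $E$ be arbitrary, and put $\eta=\sum_iR_i\|E_{(i)}\|_{\rm op}^2$. Then, for every $Q$,*
$$\|QS\|^2\le4\sum_i\gamma_i(Q)+12\eta. \tag{4}$$
*Moreover:*

*(a) Every second-order critical point satisfies $\|\hat X-S\|^2\le13\eta$. In particular, the fit is benign when $E=0$.*

*(b) If also $\|B\|^2\le\kappa\,\tau_L(B)$ for all slice combinations, then every block-optimal $Q$ satisfies $\sum_i\|Q_iS^{(i)}\|^2\le12\kappa\eta$.*

*(c) From every start, $t$ steps of alternating PCA give*
$$\|\hat X-S\|^2\le4(23/24)^t\|S\|^2+57\eta .$$

Part (b) is the demixing statement: each class of the signal is captured by the fitted loadings of that same class. For independent Gaussian noise of variance $\sigma^2$, the quantity $\eta$ is with high probability at most a constant times $\sigma^2$ times the number of fitted parameters. The rate in (c) depends on neither the dimensions nor the conditioning of the signal.

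### 2.5 The slice spectrum sets the number of extra components needed

Now suppose that two or three classes are in use, each fitted with $R$ components and each containing at most $r$ true components. The next theorem shows that the deciding comparison is between $R\,\tau_R$ and $r\,\tau_{R/r}$.

**Theorem 4.** *Let $C=500$ and $R\ge Cr$.*

*(a) Suppose that every slice combination satisfies*
$$R\,\tau_{CR}(B)\ge C\,r\,\tau_{R/(Cr)}(B).$$
*Then (2) and (3) hold, so the noiseless fit is benign.*

*(b) Let $a_1\ge\dots\ge a_d>0$, with $d>R$, satisfy*
$$R\,\tau_{R/C}(a)\le C^{-1}r\,\tau_{CR/r}(a).$$
*Then, in large enough dimensions, some signal with $r$ components in each class in use has a trap. Each of its nonzero slice combinations has rank $d$ and, after rescaling, satisfies $a_j\le\sigma_j^2\le9a_j$ for all $j\le d$.*

We say that slices follow a *power law of exponent $\alpha$ and length $d$* if every nonzero slice combination has rank $d$ and, after rescaling, satisfies $j^{-\alpha}\le\sigma_j^2\le9j^{-\alpha}$ for $j\le d$.

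**Corollary 5.** *For noiseless data, the following hold.*

*(a) For $\alpha>1$ there are constants $c_\alpha,C_\alpha>0$ with the following property. Under a power law of length $d\ge2CR$, the fit is benign whenever $R\ge C_\alpha r^\alpha$. If $Cr\le R\le c_\alpha r^\alpha$, some such signal has a trap.*

*(b) For $\alpha=1$ and $d\ge(2CR)^2$, the fit is benign whenever $R\ge36Cr$. For $0\le\alpha<1$, the true numbers of components suffice whenever $d^{1-\alpha}\ge162|r|$.*

*(c) For every $d$ there is a signal with one component per class, and with $\sigma_j^2=3^{-j}$ for $j\le d$, that has a trap for every $1\le R<d$. This trap leaves at most a fraction $3^{-R}$ of $\|S\|^2$ unexplained.*

Taking $R=5$ in (c) gives a stable local minimum that explains more than 99.5% of the data, although none of its loading vectors overlaps the true one of its class.

### 2.6 Gaussian slices remain benign almost up to the loss of uniqueness

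For Gaussian slices, the conclusion extends far beyond the range of condition (3).

**Theorem 6.** *Let $N_i=n\ge2$ and $R_i=r_i=n-p\geq1$ for all $i$. Let $X=S$ have orthonormal loadings within each class and independent standard normal slice entries. There are absolute constants $c_0,C_0>0$ such that, if $p\ge C_0\sqrt n\log n$, the following hold with probability at least $1-2e^{-c_0p^2}$:*

- *the fit is benign;*
- *every exact fit has the true loading spaces;*
- *from every start, each step of alternating PCA multiplies the loss by at most $5/6$.*

The range of $p$ is optimal up to the logarithmic factor. If $p^2+p\le n$, then for any choice of $Q_2,Q_3$ the matrix $(Q_2Q_3X)_{(1)}$ has rank at most $p^2\le R_1$. Every tensor then has an exact fit with arbitrarily prescribed time and trial loadings.

## 3 Discussion

These results separate two questions about a sliceTCA fit. High-rank slices make the decomposition unique. Slices with heavy spectral tails make it reachable by local optimization. High explained variance guarantees neither. Population spectra in visual cortex decay approximately as $1/j$ [Stringer et al., 2019], which is the exponent at which Corollary 5 changes regime. Whether slices estimated from recordings have similar spectra is an empirical question.

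The closest earlier guarantee is that of Tomioka and Suzuki [2013], who analyzed a convex relaxation of the same model. They assume a bound on the operator norm of each class along the other axes. Their error bound contains this quantity, so it need not vanish with the noise. Our stable-rank conditions are scale-free relatives of their assumption. They give exact recovery without noise, and they apply to the original loss. Doğan et al. [2026] give efficient algorithms for a parameter that approximates the slice rank, which is a different problem from locating the minima of this loss.

Benign landscapes are known for matrix completion [Ge et al., 2016] and for regularized Tucker decomposition [Frandsen and Ge, 2022], and have been studied for tree tensor networks [Furman et al., 2026]. Zhang [2022] found overparameterization thresholds for matrix factorization, where the obstacle is an ill-conditioned loss. In sliceTCA, traps arise under the plain Frobenius loss, through competition between classes. Alternating PCA is the analogue, for complements of loading spaces, of higher-order orthogonal iteration [De Lathauwer et al., 2000].

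Several limits remain. We do not treat non-negativity constraints, masked entries or Adam. We give a convergence rate for alternating PCA but not for gradient flow. (Bounded trajectories are, however, the hypothesis under which Josz [2023] proves convergence of gradient descent with small steps.) Our converse statements are worst-case results, and they do not say how likely a random start is to fall into a trap. Finally, the constants outside Theorem 2 are far from optimal, and equality in (1) is left open.

## 4 Methods

### 4.1 Preliminaries

Projectors on different axes commute, so $I-Q\preceq P_1+P_2+P_3$. For every tensor $Z$, it follows that
$$\|(I-Q)Z\|^2\le\sum_i\|P_iZ\|^2\le\sum_i\operatorname{rank}(P_i)\,\|Z_{(i)}\|_{\rm op}^2. \tag{5}$$
With the loading spaces fixed, the model tensors form the range of $I-Q$.

Put $W_1=(Q_2Q_3X)_{(1)}$, and define $W_2,W_3$ similarly. Then $f=\|Q_iW_i\|^2$ and
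$$\gamma_i=\sum_{j\le R_i}\sigma_j^2(W_i)-\|P_iW_i\|^2. \tag{6}$$
If $\gamma_i=0$, then $P_i$ projects onto a leading singular space of $W_i$. In that case $\|(QX)_{(i)}\|_{\rm op}=\sigma_{R_i+1}(W_i)$.

### 4.2 Proof of Theorem 1

#### 4.2.1 Boundedness and convergence

Let $Y=X-\hat X$. The flow is
$$\dot U_i=2Y_{(i)}A_i^\top,\qquad \dot A_i=2U_i^\top Y_{(i)} .$$
It conserves $K_i=U_i^\top U_i-A_iA_i^\top$, as in Du et al. [2018]. Since the loss decreases, $\hat X$ is bounded. Since $\hat X$ is homogeneous of degree two in $\theta$,
$$\frac{d}{dt}\|\theta\|^2=8\langle Y,\hat X\rangle .$$
We claim that
$$|\langle Y,\hat X\rangle|\le c\,\|\nabla\mathcal L\|, \tag{7}$$
where $c$, here and below, denotes constants depending only on $X$ and $\theta(0)$.

Let $J_i$ be the spectral projector of $U_i^\top U_i$ for eigenvalues below 1. Let $Z_i$ be the tensor with $i$-th unfolding $U_iJ_iA_i$. Then
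$$\|J_iA_i\|^2=\operatorname{tr}J_i(U_i^\top U_i-K_i)\le c .$$
Hence $\|Z_i\|\le c$, and
$$|\langle Y,Z_i\rangle|=|\langle U_i^\top Y_{(i)},J_iA_i\rangle|\le c\|\nabla\mathcal L\| .$$

The remainder $Z=\hat X-\sum_iZ_i$ is bounded. Let $\tilde P_i$ project onto the range of $U_i(I-J_i)$, and put $\tilde Q=\prod_i(I-\tilde P_i)$. Then $\tilde QZ=0$. Moreover $\|\tilde P_iY\|\le\|U_i^\top Y_{(i)}\|$, because the singular values involved are at least 1. By (5),
$$|\langle Y,Z\rangle|\le\|(I-\tilde Q)Y\|\,\|Z\|\le c\|\nabla\mathcal L\|.$$
This proves (7).

We now use a theorem of D'Acunto and Kurdyka [2021]: a gradient trajectory of a polynomial has length at most $\Lambda\rho$ inside a ball of radius $\rho$, where $\Lambda$ depends only on the degree and the number of variables. Let $\rho(t)=\max_{s\le t}\|\theta(s)\|$. Integrating (7) along the trajectory gives
$$\rho(t)^2\le\|\theta(0)\|^2+c\Lambda\rho(t).$$
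So $\rho$ is bounded. The trajectory therefore exists for all time and has finite length, and it converges to a critical point.

The time-one map of the flow is smooth, with an everywhere invertible Jacobian. A critical point that is not second-order is an unstable fixed point of this map. For such maps, the set of points converging to unstable fixed points has measure zero [Lee et al., 2019, Theorem 2]. This proves (a).

#### 4.2.2 Second-order critical points

At a critical point, stationarity in the slices makes $\hat X$ the orthogonal projection of $X$ onto the model tensors with the given loadings.

Suppose first that $U_iv=0$ for some $i$ and some unit vector $v$. Replace $U_i$ by $U_i+txv^\top$ and $A_i$ by $A_i+t'vy^\top$, with $x,y$ unit vectors. The quadratic part of the change in loss is
$$t^2\|v^\top A_i\|^2-2tt'\,x^\top Y_{(i)}y .$$
Unless $Y=0$, this takes negative values for suitable $x,y,t,t'$. At a second-order critical point we therefore have $Y=0$. Any enlargement of the loading spaces to dimensions $R_i$ then has $QX=0$, and is block-optimal.

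Suppose now that all $U_i$ have full column rank. Near such a point the linear map from slices to $\hat X$ has constant rank, so its pseudoinverse is smooth in the loadings. Every smooth curve $Q(t)$ thus lifts to a smooth curve through $\theta$ along which $\mathcal L=f(Q(t))$. Hence each $Q_i$ is a second-order critical point of $\operatorname{tr}(Q_iW_iW_i^\top)$.

First-order criticality makes the range of $P_i$ an invariant subspace of $W_iW_i^\top$. If an eigenvalue outside this subspace exceeded one inside it, rotating the two eigenvectors would give negative curvature. So $\gamma_i=0$, which proves (b). ∎

### 4.3 Proof of Theorem 3

Fix $Q$ and put $g=\|QS\|^2$ and $\varepsilon_i=\|E_{(i)}\|_{\rm op}$. Let $\Pi_i$ project onto $Q_i\mathcal U_i$. Then $Q_i'=Q_i-\Pi_i$ projects onto $\operatorname{range}(Q_i)\cap\mathcal U_i^\perp$, and it has corank at most $R_i+r_i$. In an orthonormal basis $(x_{is})_s$ of $Q_i\mathcal U_i$, write
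$$Q_iS^{(i)}=\sum_sx_{is}\otimes B_{is},\qquad \ell_i=\sum_s\tau_L(B_{is}).$$
Each sum has at most $r_i$ terms, and each $B_{is}$ is a slice combination.

#### 4.3.1 The tails of missed slices remain in the residual

Since $Q_j'S^{(j)}=0$,
$$\Pi_1Q_2'Q_3'S=\sum_sx_{1s}\otimes Q_2'B_{1s}Q_3' .$$
The matrix $B_{1s}-Q_2'B_{1s}Q_3'$ has rank at most $L$. By the Eckart–Young theorem, the displayed tensor has squared norm at least $\ell_1$.

The three projectors $\Pi_1Q_2'Q_3'$, $Q_1'\Pi_2Q_3'$ and $Q_1'Q_2'\Pi_3$ are mutually orthogonal, and their ranges lie in that of $Q$. Therefore
$$\ell_1+\ell_2+\ell_3\le g. \tag{8}$$

#### 4.3.2 The other classes offer few strong directions

Suppose that $r_1>0$. Write
$$Q_2Q_3X=Q_2Q_3S^{(1)}+Q_3(Q_2S^{(2)})+Q_2(Q_3S^{(3)})+Q_2Q_3E .$$
Remove the first term, and remove the leading $m$ singular components from each $B_{2s}$ and each $B_{3s}$. The removed part has rank at most $r_1+m(r_2+r_3)$ along axis 1. By (2), this is at most $R_1-q+1$.

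Let $F_2$ and $F_3$ be the first unfoldings of what remains of the second and third terms. Weyl's inequality gives
$$\sigma_{R_1+1}(W_1)\le\sigma_q(F_2+F_3)+\varepsilon_1 .$$

The quantity $\|F\|_{(q)}=(\sum_{j\le q}\sigma_j^2(F))^{1/2}$ is a norm. It equals the maximum of $\|\Pi F\|$ over projectors $\Pi$ of rank at most $q$. By orthonormality of the $x_{2s}$ and by (3),
$$\|F_2\|_{(q)}^2\le\sum_s\sum_{j=m+1}^{m+q}\sigma_j^2(B_{2s})\le\frac{q\,\ell_2}{16|r|},$$
and likewise for $F_3$. Using $\sigma_q(F)\le q^{-1/2}\|F\|_{(q)}$ and (8), we obtain
$$\sigma_{R_1+1}^2(W_1)\le\left(\frac{\sqrt{\ell_2}+\sqrt{\ell_3}}{4\sqrt{|r|}}+\varepsilon_1\right)^2\le\frac{g}{4|r|}+2\varepsilon_1^2. \tag{9}$$
The same bound holds on every axis with $r_i>0$.

#### 4.3.3 A large residual forces a large gain

The projector $P_i+\Pi_i$ has rank at most $R_i+r_i$. By (6),
$$\|\Pi_iQX\|^2=\|\Pi_iW_i\|^2\le\gamma_i+r_i\,\sigma_{R_i+1}^2(W_i).$$
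Combining this with (9) and with $\|\Pi_iQE\|^2\le r_i\varepsilon_i^2$ gives
$$\|\Pi_iQS\|^2\le2\gamma_i+\frac{r_i}{2|r|}\,g+6r_i\varepsilon_i^2 .$$
This is trivially true when $r_i=0$.

The tensor $QS$ is annihilated by $\prod_i(I-\Pi_i)$. So (5) yields
$$g\le\sum_i\|\Pi_iQS\|^2\le2\sum_i\gamma_i+\frac g2+6\eta,$$
which is (4).

#### 4.3.4 Consequences

For $\hat X=X-QX$, inequality (5) gives
$$\|\hat X-S\|^2=g+\|(I-Q)E\|^2\le g+\eta. \tag{10}$$
Together with (4) and Theorem 1(b), this proves (a). For (b), use (8) and (4):
$$\sum_i\|Q_iS^{(i)}\|^2=\sum_{i,s}\|B_{is}\|^2\le\kappa\sum_i\ell_i\le12\kappa\eta .$$

For (c), put
$$\Phi=f(Q)-\|E\|^2=g+2\langle QS,E\rangle-\|(I-Q)E\|^2 .$$
Applying (5) to the projectors $\Pi_i$ gives $|\langle QS,E\rangle|\le\sqrt{g\eta}$. Hence
$$g/2-3\eta\le\Phi\le2g+\eta .$$
By (4), the largest gain is at least $(g-12\eta)/12\ge(\Phi-25\eta)/24$. After $t$ steps we therefore have
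$$\Phi-25\eta\le2(23/24)^t\|S\|^2 .$$
Finally, (10) gives $\|\hat X-S\|^2\le2\Phi+7\eta$. ∎

### 4.4 Construction of traps

Let $\mathcal I$ be the set of classes in use, so that $R_i=0$ for $i\notin\mathcal I$.

**Lemma 7.** *Let $X=\sum_{i\in\mathcal I}T_i$, where the $T_i$ have pairwise disjoint index supports along each of the three axes. Let $P_i$ project onto the leading $R_i$ left singular vectors of $(T_i)_{(i)}$. Put $\lambda_i=\sigma_{R_i}^2((T_i)_{(i)})$ and $Y=QX$. If*
$$\lambda_i>\|Y_{(i)}\|_{\rm op}^2\quad\text{for all }i\in\mathcal I,$$
*then $Q$ is a local minimum of $f$ with positive definite Hessian.*

*Any local minimum of $f$ with positive definite Hessian persists under small perturbations of $X$ and gives a local minimum of $\mathcal L$. For a nonempty open set of starting points, gradient flow never goes below its loss.*

*Proof.* Write $X=Y+\sum_iZ_i$ with $Z_i=P_iT_i$. By disjointness of supports, $P_jZ_i=0$ for $j\ne i$. Parametrize the subspaces near $\operatorname{range}(Q_i)$ as graphs of maps $\Delta_i=P_i\Delta_iQ_i$. In these coordinates,
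$$f=\Big\|\prod_i(I+\Delta_i^\top\Delta_i)^{-1/2}\Big(Y+\sum_i\Delta_i^\top Z_i\Big)\Big\|^2,$$
where $\Delta_i$ acts along axis $i$.

The linear terms vanish, because
$$(Z_i)_{(i)}Y_{(i)}^\top=P_i(T_i)_{(i)}(T_i)_{(i)}^\top Q_i=0 .$$
For $i\ne j$, the tensors $\Delta_i^\top Z_i$ and $\Delta_j^\top Z_j$ are orthogonal, because their supports along the third axis are disjoint. The quadratic part of $f$ is therefore
$$\sum_i\big(\|\Delta_i^\top Z_i\|^2-\|\Delta_iY\|^2\big)\ge\sum_i\big(\lambda_i-\|Y_{(i)}\|_{\rm op}^2\big)\|\Delta_i\|^2,$$
which is positive definite.

Persistence follows from the implicit function theorem. Since $\mathcal L\ge f$, with equality for optimal slices, we also obtain a local minimum of $\mathcal L$.

Let $f_0$ be its value. Choose a small closed ball around $Q$ on which $f\ge f_0$, with $f\ge f_0+\epsilon$ on the boundary. Consider the parameters that have loading spaces inside the ball, loss below $f_0+\epsilon$, and $K_i\succ0$ for all $i\in\mathcal I$. They form an open set. This set is nonempty, since we can replace $(U_i,A_i)$ by $(tU_i,A_i/t)$ with $t$ large.

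Along the flow from this set, $U_i^\top U_i\succeq K_i\succ0$. The loading spaces thus move continuously, and they cannot reach the boundary of the ball. ∎

We apply the lemma with one block for each class in use. The block of class $k$ has orthonormal loadings along axis $k$. The rows of its slices run along axis $\pi(k)$, where $\pi$ swaps two classes or cycles three. This block plays the role of $T_{\pi(k)}$. The fitted spaces are then orthogonal to the true ones.

The *elementary block* with $r$ components and spectrum $a$ has slices
$$B_x=\sum_j\sqrt{a_j}\,e_jf_{xj}^\top\qquad(x\le r),$$
where the $e_j$ are orthonormal and the $f_{xj}$ are orthonormal. Every combination with a unit coefficient vector has squared singular values $a_j$. The unfolding along the row axis has squared singular values $ra_j$. After the first $b$ rows are removed, the squared operator norms along the loading, row and column axes are, respectively,
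$$\tau_b(a),\qquad ra_{b+1},\qquad a_{b+1}. \tag{11}$$

### 4.5 Proof of Theorem 2

**(a)** Let $Q$ be block-optimal. With orthonormal vectors $x_s$ along axis 1 and $y_s$ along axis 2, write
$$Q_1(I-\Pi_2^*)S=\sum_sx_s\otimes B_s,\qquad Q_2(I-\Pi_1^*)S=\sum_sy_s\otimes B_s' .$$
The $B_s$ and $B_s'$ are combinations of pure slices. Put
$$z_1=\frac1{s_1}\sum_s\|B_s\|^2,\qquad z_2=\frac1{s_2}\sum_s\|B_s'\|^2 .$$

The tensor $\Pi_1^*Q_2S$ has rank at most $R_1$ along axis 1. Hence
$$\|(QS)_{(1)}\|_{\rm op}^2=\sigma_{R_1+1}^2(W_1)\le\sum_s\|B_s'\|_{\rm op}^2\le z_2. \tag{12}$$

Let $Q_2'$ project onto $\operatorname{range}(Q_2)\cap\mathcal U_2^\perp$, which has codimension at most $R_2$ in $\mathcal U_2^\perp$. The tensor
$$Q_2'QS=\sum_sx_s\otimes Q_2'B_s$$
has rank at most $r_1$ along axis 1. By (12), its squared norm is at most $r_1z_2$. Its squared norm is also at least
$$\sum_s\big(\|B_s\|^2-R_2\|B_s\|_{\rm op}^2\big)\ge(s_1-R_2)z_1 .$$
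Together with the symmetric argument, this gives
$$(s_1-R_2)z_1\le r_1z_2,\qquad(s_2-R_1)z_2\le r_2z_1 .$$
Under (1), these force $z_1=z_2=0$, and then (12) gives $QS=0$. By Theorem 1(b), the fit is benign.

If the pure slices are independent, the first unfolding of $(I-\Pi_2^*)S$ has column space $\mathcal U_1$. So $z_1=0$ means $Q_1\mathcal U_1=0$, and likewise for class 2.

**(b)** Choose $t_1>(s_1-R_2)_+$ and $t_2>(s_2-R_1)_+$ with $t_1t_2<r_1r_2$. Then choose weights $w_1,w_2>0$ with
$$t_2w_2<r_1w_1,\qquad t_1w_1<r_2w_2 .$$
Take any integer $d>\max(t_1,t_2)$.

For class 1, use the elementary block whose spectrum has $R_2$ entries equal to $w_1$, followed by $d$ entries equal to $w_1t_1/d$. Define class 2 symmetrically. The slices are pure, and their stable ranks are $R_2+t_1\ge s_1$ and $R_1+t_2\ge s_2$.

In Lemma 7 we have $\lambda_2=r_1w_1$. By (11),
$$\|Y_{(2)}\|_{\rm op}^2=\max(r_1w_1t_1/d,\;t_2w_2)<\lambda_2 .$$
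The condition on axis 1 is symmetric. The residual is nonzero, so this is a trap. The ranks of the slices grow with $d$, which is arbitrary. ∎

### 4.6 Proof of Theorem 4 and Corollary 5

#### 4.6.1 Sufficiency

Take $m=\lfloor R/(Cr)\rfloor$ and $q=\lceil R/2\rceil$. Then (2) holds, since $r+2R/C+R/2\le R$. Also $L\le CR$ and $|r|\le3r$. The left side of (3) is therefore at most
$$\frac{2\tau_m}{R}\le\frac{2\tau_{CR}}{Cr}\le\frac{\tau_L}{16|r|}.$$

#### 4.6.2 Necessity

Put $b=\lfloor R/100\rfloor$ and $m=\lceil400R/r\rceil$. The hypothesis gives
$$0<\tau_b\le\tau_{b/2}\le\tau_m/m,$$
so $m<b$. Define $h=(\tau_m-\tau_b)/m$, which is at least $\tau_{b/2}/2$. Since $b\ge r$,
$$\tau_b\le2h,\qquad ra_{b+1}\le b\,a_{b+1}\le2\tau_{b/2}\le4h. \tag{13}$$
We also have
$$\sum_{j\le b}\min(a_j,h)\ge mh. \tag{14}$$
Indeed, if $a_m\ge h$, the first $m$ terms suffice. Otherwise the terms with $m<j\le b$ sum to exactly $mh$.

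Let $G_1,\dots,G_r$ be $R\times b$ matrices with independent $N(0,1/R)$ entries, and let $D=\operatorname{diag}(a_1,\dots,a_b)$. We need two properties.

*First, all singular values of $\sum_xc_xG_x$ lie in $[1/2,3/2]$, for every unit vector $c$.* The set of unit vectors $c\otimes y$ has Gaussian width $w\le\sqrt r+\sqrt b\le0.15\sqrt R$. By Gordon [1988], with probability at least $1-2e^{-t^2/2}$, a standard Gaussian matrix with $R$ rows maps all these vectors to lengths between $\sqrt{R-1}-w-t$ and $\sqrt R+w+t$. Take $t=\sqrt R/4$.

*Second, $\sum_xG_xDG_x^\top\succeq200h\,I$.* Replacing each $a_j$ by $\min(a_j,h)$ can only decrease this matrix. Call the result $M$. For a unit vector $z$, the variable $R\,z^\top Mz$ is a weighted sum of independent $\chi_1^2$ variables. Its weights are at most $h$, and by (14) their total $\omega$ is at least $400Rh$.

By Laurent and Massart [2000], this variable lies within $2\sqrt{h\omega t}+2ht$ of $\omega$ with probability at least $1-2e^{-t}$. Take $t=3R$, so that the deviation is below $0.19\,\omega$. A union bound over a $1/4$-net of size $9^R$ then gives $\|RM-\omega I\|_{\rm op}\le0.38\,\omega$ with probability above $0.99$. This implies the second property.

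Fix matrices with both properties. Let the $x$-th slice be the direct sum of $G_xD^{1/2}$ and the $x$-th slice of the elementary block with spectrum $(a_j)_{j>b}$. By the first property, every unit combination has squared singular values between $a_j/4$ and $9a_j/4$.

Use one such block for each class. By the second property and (13), the leading $R$ row directions are the rows of the $G_x$, and $\lambda_i\ge200h$. By (11) and (13), the residual is nonzero and has squared operator norm at most $4h$ along each axis. Lemma 7 gives a trap. ∎

#### 4.6.3 Particular spectra

For $\alpha>1$ and $1\le x\le d/2$, the tail of a power law lies between two constant multiples of $x^{1-\alpha}$, with constants depending only on $\alpha$. Both inequalities in Theorem 4 then compare $R^{2-\alpha}$ with $r^\alpha R^{1-\alpha}$. This proves Corollary 5(a).

For $\alpha=1$ and $d\ge(2CR)^2$, we have $\tau_{CR}\ge\frac12\log d$ and $\tau_0\le18\log d$. So Theorem 4(a) applies when $R\ge36Cr$. For $0\le\alpha<1$, the stable rank is at least $d^{1-\alpha}/9\ge18|r|$, and Theorem 3 applies. This proves (b).

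For (c), use elementary blocks with $r=1$ and $a_j=3^{-j}$. Then $\lambda_i=a_R$ exceeds all three quantities in (11) with $b=R$, so Lemma 7 applies. The unexplained fraction is $\tau_R/\tau_0\le3^{-R}$. ∎

### 4.7 Proof of Theorem 6

Let $\Pi_i^*$ project onto $\mathcal U_i$, and put
$$Q_i^*=I-\Pi_i^*,\qquad\delta_i=\|Q_i\Pi_i^*\|^2,\qquad\delta=\delta_1+\delta_2+\delta_3 .$$
We show that, with the stated probability,
$$0.9\,p^2\delta\le f(Q)\le1.1\,p^2\delta\quad\text{for all }Q. \tag{15}$$

This suffices. Zero loss forces $\delta=0$, so the loading spaces are the true ones. For any $Q$, replacing the $Q_i$ with the largest $\delta_i$ by $Q_i^*$ lowers the loss to at most $1.1\cdot\frac23p^2\delta\le\frac56f(Q)$. So every block-optimal point has zero loss, and alternating PCA contracts as claimed.

We may write $S=\sum_i\Pi_i^*\Xi_i$, with independent standard Gaussian tensors $\Xi_i$. The case $\delta=0$ of (15) is trivial. Otherwise put $u=\sqrt\delta$ and $H_i=(Q_i-Q_i^*)/u$, so that $\|H_i\|\le\sqrt2$. Then $QS/u=\mathcal B\xi$, where $\xi$ collects the $\Xi_i$ and
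$$\mathcal B=\big[\,H_1\Pi_1^*\otimes Q_2\otimes Q_3,\;\;Q_1\otimes H_2\Pi_2^*\otimes Q_3,\;\;Q_1\otimes Q_2\otimes H_3\Pi_3^*\,\big].$$
Every such matrix has $\|\mathcal B\|=p$ and $\|\mathcal B\|_{\rm op}\le1$.

Let $\mathcal N(v)$ be the covering number of this family at radius $v$ in operator norm, and put $J=\int_0^2\sqrt{\log\mathcal N(v)}\,dv$. Theorem 3.1 of Krahmer et al. [2014], combined with Dudley's bound, gives absolute constants $c_1,c_2$ such that
$$\Pr\Big(\sup_{\mathcal B}\big|\|\mathcal B\xi\|^2-p^2\big|\ge c_1(J^2+Jp+p)+t\Big)\le2\exp\Big(-c_2\min\Big\{\frac{t^2}{(J+p)^2},\,t\Big\}\Big). \tag{16}$$

It remains to bound $J$. For two members of the family, distinguished by bars,
$$Q_j-\bar Q_j=\bar u(H_j-\bar H_j)+(u-\bar u)H_j,\qquad\bar u\,\|\bar H_i\|_{\rm op}\le1 .$$
Expanding each block of $\mathcal B-\bar{\mathcal B}$ one factor at a time gives
$$\|\mathcal B-\bar{\mathcal B}\|_{\rm op}\le c_3\Big(\max_i\|H_i-\bar H_i\|_{\rm op}+|u-\bar u|\Big)$$
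for an absolute constant $c_3$.

Here $u\le\sqrt{3n}$. In operator norm, the Frobenius unit ball of $n\times n$ matrices has log-covering number at most a constant times
$$\min\{n/v^2,\;n^2\log(3/v)\}\qquad(0<v\le2).$$
The first bound is the dual Sudakov inequality [Ledoux and Talagrand, 1991], and the second is volumetric. Splitting the integral at $v=n^{-1/2}$ gives $J=O(\sqrt n\log n)$. For $C_0$ large enough, (16) with $t=p^2/20$ proves (15). ∎
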